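\documentclass[12pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbf{R}}
\def\E{\mathcal{E}}
\def\eps{\varepsilon}

\begin{document}
\title[Shorter Times for Variable Controls]
{Variable Support Control for the Wave Equation: Shorter Times via the Conformal Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet wave equation in a bounded convex or $C^2$ domain $\Omega\subset\R^d$, controlled on the moving part of the boundary where $(x-\varphi(t))\cdot\nu>0$. If $|\varphi'|\le V<1$, a theorem of Agresti, Andreucci and Loreti gives exact controllability for $T>(c_0+c_T)/(1-V)$, where $c_t=\max_{\overline\Omega}|x-\varphi(t)|$. We prove that, for $d\ge2$, the factor $1/(1-V)$ is the best one valid for all such domains and curves if and only if $V\le1/2$. For $d\ge3$ the best factor is asymptotic to
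\[
\sqrt{\frac e2\,\frac{|\log(1-V)|}{1-V}}\qquad\text{as }V\to1\,,
\]
and for $d=2$ it has the same order. For arbitrary curves of finite length, which include alternating controls, we shorten the known time to one that is optimal, for $d\ge2$, in terms of the quantities it involves. All examples of optimality are smooth perforated balls.
\end{abstract}

\maketitle

\section{INTRODUCTION}
\label{s:intro}
The multiplier method gives explicit times for the exact boundary controllability of the wave equation; see \cite{Lions}, \cite{Komornik}. Agresti, Andreucci and Loreti extended it to controls whose support changes in time, by letting the centre of the multiplier run along a curve $\varphi$. Their sufficient condition is
\begin{equation}
\label{AAL}
T>c_0+L(\varphi)+c_T\,,
\end{equation}
where $L(\varphi)$ is the length of the curve and $c_t$ is the largest distance from $\varphi(t)$ to a point of the domain. See \cite[Theorems 2.1 and 3.1]{AAL1} for piecewise constant and for continuous curves, and \cite[Theorem 5.3]{AAL2} for curves of bounded variation. The question of optimality is raised in \cite[Section 1]{AAL1} and \cite[Remark 1.14]{AAL2}.

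In smooth domains, the geometric control condition of \cite{BLR} was extended to moving sets in \cite{LLTT}. To apply it one has to follow all the reflected rays, and it gives no formula for the time or for the observability constant. Explicit time-dependent regions attached to a fixed centre are obtained in \cite{Shao}. Long-time averages of moving observations are studied in \cite{HKT}, and measurable space-time sets in \cite{NX}. To our knowledge, \eqref{AAL} is still the best explicit condition for a general moving centre.

In this paper we improve \eqref{AAL} in two ways. For every curve of finite length we reduce the terms $c_0$ and $c_T$ (Theorem \ref{t:length}). Our main result concerns curves with $|\varphi'|\le V<1$. In terms of $\varrho=T/(c_0+c_T)$, condition \eqref{AAL} for a curve of speed $V$ reads $1-V>1/\varrho$. We show in Theorem \ref{t:speed} that it is enough to have
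\begin{equation}
\label{new}
\varrho\ge1\,,\qquad 1-V\ \ge\ \frac{e\,(2+\log\varrho)}{\varrho^2}\,.
\end{equation}
For large $\varrho$, neither the square nor the logarithm can be improved in dimension $d\ge2$, and the constant $e$ cannot be lowered in dimension $d\ge3$ (Theorem \ref{t:sharp}). Optimality always refers to the whole class of admissible domains and curves; a particular domain may be controllable sooner.

The following notation is used throughout.
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge1$, is a bounded domain which is convex or of class $C^2$. Its outer normal is $\nu$, its surface measure is $d\Gamma$, and $R$ is the radius of the smallest closed ball containing it.
\item For $\xi\in\R^d$ we put $c(\xi)=\max_{\overline\Omega}|x-\xi|\ge R$, and $r(\xi)$ is the distance from $\xi$ to the convex hull of $\Omega$.
\item $\varphi:[0,T]\to\R^d$ is a map, possibly discontinuous, whose length $L(\varphi)=\sup\sum_j|\varphi(t_j)-\varphi(t_{j-1})|$ is finite; the supremum is over all partitions of $[0,T]$. We write $c_t=c(\varphi(t))$, $r_t=r(\varphi(t))$ and $c_*=\sup_tc_t$.
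\item The observation set is $\Sigma_\varphi=\bigcup_{0<t<T}\Gamma_\varphi(t)\times\{t\}$, where
\[
\Gamma_\varphi(t)=\{x\in\partial\Omega\,|\,(x-\varphi(t))\cdot\nu>0\}\,.
\]
It is measurable because $\varphi$ and $\nu$ are.
\end{itemize}
By a \emph{solution} we mean a real function $u\in C(\R;H^1_0(\Omega))\cap C^1(\R;L^2(\Omega))$ with $u_{tt}-\Delta u=0$. Its energy density is $\E=\frac12(u_t^2+|\nabla u|^2)$, and its energy $E_0=\int_\Omega\E\,dx$ does not depend on time.

\begin{definition}[Exact observability]
The configuration $(\Omega,\varphi,T)$ is \emph{observable} if there is $C>0$ such that every solution satisfies
\begin{equation}
\label{obs}
\int_0^T\int_{\Gamma_\varphi(t)}|\partial_\nu u|^2\,d\Gamma\,dt\ \ge\ C E_0\,.
\end{equation}
\end{definition}

By duality, \eqref{obs} is equivalent to exact controllability in $L^2(\Omega)\times H^{-1}(\Omega)$ at time $T$ with Dirichlet controls in $L^2(\Sigma_\varphi)$; see \cite{Lions}, \cite{AAL1}. We therefore deal only with \eqref{obs}.

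We need two known facts. First, $\partial_\nu u\in L^2(\partial\Omega\times(0,T))$ for every solution \cite[Theorem 2.2]{AAL2}. Second, the quantity
\[
M(t,\xi)=-\int_\Omega u_t\Big((x-\xi)\cdot\nabla u+\frac{d-1}2\,u\Big)dx
\]
satisfies the multiplier identity \cite[Lemma 1.8]{AAL1}
\begin{equation}
\label{identity}
M(t,\xi)-M(s,\xi)=(t-s)E_0-\frac12\int_s^t\int_{\partial\Omega}(x-\xi)\cdot\nu\,|\partial_\nu u|^2\,.
\end{equation}

The next lemma is our basic tool. It represents a wave by a single point, which moves with speed at most $1$ in a space with one more dimension. We identify $\R^d$ with $\R^d\times\{0\}\subset\R^{d+1}$.

\begin{lemma}[The point associated with a wave]
\label{l:point}
For every solution with $E_0=1$ there is a curve $z\in C^1(\R;\R^{d+1})$ such that, for all $t\in\R$ and $\xi\in\R^d$,
\[
|z'(t)|\le1\,,\quad r(\xi)\le|z(t)-\xi|\le c(\xi)\,,\quad M(t,\xi)=(z(t)-\xi)\cdot z'(t)\,.
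\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Define
\[
X(t)=\int_\Omega x\,\E\,dx\,,\qquad I(t,\xi)=\int_\Omega\Big(|x-\xi|^2\E-\frac{d-1}2\,u^2\Big)dx\,.
\]
For smooth $g$ we have $\frac d{dt}\int_\Omega g\,\E=-\int_\Omega u_t\nabla u\cdot\nabla g$. This follows from Green's formula for regular solutions, and by density in general. Hence $X$ and $I$ are of class $C^1$, and $\partial_tI=2M$. Since $\E\,dx$ is a probability measure with mean $X$,
\begin{equation}
\label{variance}
I(t,\xi)=I(t,X(t))+|X(t)-\xi|^2\,.
\end{equation}

\textbf{Step 2.} Put $m=x-\xi$. Expanding the squares and using $2\int_\Omega u\,m\cdot\nabla u=-d\int_\Omega u^2$, we find for every $\lambda\in\R$
\begin{multline}
\label{conformal}
2(\lambda^2-2\lambda M+I)=\int_\Omega\big(\lambda u_t+m\cdot\nabla u+(d-1)u\big)^2dx\\
+\int_\Omega|\lambda\nabla u+u_t\,m|^2dx+\int_\Omega\big(|m|^2|\nabla u|^2-(m\cdot\nabla u)^2\big)dx\,.
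\end{multline}
The three integrands are nonnegative, so the choice $\lambda=M$ gives $M^2\le I$.

Moreover $I>0$. Otherwise \eqref{conformal} with $\lambda=0$ would give $u_t=0$ and $m\cdot\nabla u+(d-1)u=0$ at some time. Multiplying the last equation by $|m|^{2d}u$ and integrating, we would get $(d+2)\int_\Omega|m|^{2d}u^2=0$, and so $E_0=0$.

\textbf{Step 3.} The curve $z(t)=\big(X(t),\sqrt{I(t,X(t))}\,\big)$ is therefore $C^1$, and $|z-\xi|^2=I(t,\xi)$ by \eqref{variance}. Differentiation gives the formula for $M$. Clearly $I\le c(\xi)^2$, and $|z-\xi|\ge|X-\xi|\ge r(\xi)$ because $X$ lies in the closed convex hull of $\Omega$. Finally, $M^2\le I$ means that $|n\cdot z'|\le1$ for $n=(z-\xi)/|z-\xi|$. As $\xi$ ranges over $\R^d$ these vectors fill an open hemisphere, whence $|z'|\le1$.
\end{proof}

\begin{remark}
Formula \eqref{conformal} is the classical positivity of Morawetz's conformal energy \cite{Morawetz}. The proof of \eqref{AAL} uses only two consequences of the lemma, namely $|M(t,\xi)|\le c(\xi)$, due to Komornik \cite{Komornik}, and
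\begin{equation}
\label{Mlip}
|M(t,\xi)-M(t,\tilde\xi)|\le|\xi-\tilde\xi|\,.
\end{equation}
Our gain comes from the fact that $z'$ is the velocity of a point confined to a bounded set.
\end{remark}

In Sections \ref{s:alt} and \ref{s:var} we normalize $E_0=1$ and put
\[
\omega(t)=\frac12\int_{\Gamma_\varphi(t)}(x-\varphi(t))\cdot\nu\,|\partial_\nu u|^2\,d\Gamma\ \ge0\,.
\]
A bound $\int_0^T\omega\ge\kappa>0$, with $\kappa$ independent of $u$, gives \eqref{obs} with $C=2\kappa/c_*$.

\section{ALTERNATING OBSERVATION}
\label{s:alt}
The alternating observation of \cite{AAL1} corresponds to a piecewise constant $\varphi$ with successive values $x_0,\dots,x_N$, so that $L(\varphi)=\sum_j|x_{j+1}-x_j|$. We treat it together with all other curves of finite length.

\begin{theorem}[Curves of finite length]
\label{t:length}
If
\begin{equation}
\label{Tlength}
T>\sqrt{c_0^2-r_0^2}+L(\varphi)+\sqrt{c_T^2-r_T^2}\,,
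\end{equation}
then $(\Omega,\varphi,T)$ is observable. One can take $C=2\kappa/c_*$, where $\kappa$ is the difference between the two sides of \eqref{Tlength}.
\end{theorem}

\begin{proof}
Let $0\le s=t_0<\dots<t_n=t\le T$. Apply \eqref{identity} on each $(t_{j-1},t_j)$ with $\xi=\varphi(t_{j-1})$, and use \eqref{Mlip} along the chain $\varphi(0),\varphi(t_0),\dots,\varphi(t_{n-1}),\varphi(T)$. This gives
\begin{multline*}
M(t,\varphi(T))-M(s,\varphi(0))\ge t-s-L(\varphi)\\
-\frac12\sum_{j=1}^n\int_{t_{j-1}}^{t_j}\int_{\partial\Omega}(x-\varphi(t_{j-1}))\cdot\nu\,|\partial_\nu u|^2\,.
\end{multline*}
Let the mesh tend to zero. Since $\varphi$ is bounded and has at most countably many discontinuities, dominated convergence applies. Discarding the part of the boundary where $(x-\varphi)\cdot\nu\le0$, we obtain
\begin{equation}
\label{st}
\int_0^T\omega\ \ge\ t-s-L(\varphi)+M(s,\varphi(0))-M(t,\varphi(T))\,.
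\end{equation}
Put $f_i=\sqrt{c_i^2-r_i^2}>0$ for $i=0,T$. By Lemma \ref{l:point},
\[
\frac1{f_0}\int_0^{f_0}M(s,\varphi(0))\,ds=\frac{|z(f_0)-\varphi(0)|^2-|z(0)-\varphi(0)|^2}{2f_0}\ge-\frac{f_0}2\,.
\]
In the same way, the mean of $M(t,\varphi(T))$ over $(T-f_T,T)$ is at most $f_T/2$. Now average \eqref{st} over $s\in(0,f_0)$ and $t\in(T-f_T,T)$; these intervals are disjoint by \eqref{Tlength}. The mean of $t-s$ is $T-(f_0+f_T)/2$, and therefore $\int_0^T\omega\ge\kappa$.
\end{proof}

\begin{remark}
The threshold in \eqref{Tlength} never exceeds the one in \eqref{AAL}. It is smaller as soon as one endpoint of $\varphi$ lies outside the closed convex hull of $\Omega$. The case of a fixed centre $x_0\notin\overline\Omega$ in a smooth domain is known from Carleman estimates, even with $\operatorname{dist}(x_0,\Omega)$ in place of $r(x_0)$; see \cite[Proposition 1]{HIY}.
\end{remark}

\section{VARIABLE OBSERVATION}
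\label{s:var}
In this section $0<V<1$, and $\varphi$ is Lipschitz with $|\varphi'|\le V$ a.e. For $a>0$, $0<\eps\le V$ and $c\ge R$ define
\begin{gather*}
\Phi_{a,\eps}(\theta,c)=(1-V)\int_0^\theta\Big(1+\frac ta\Big)^{1-\eps}dt-c-\frac{\big((V-\eps)R+\eps c\big)^2}{2\eps Va}\,,\\
\Theta(c)=\inf\{\theta>0\,|\,\Phi_{a,\eps}(\theta,c)>0\text{ for some }a>0,\ 0<\eps\le V\}\,.
\end{gather*}

\begin{theorem}[Curves slower than the waves]
\label{t:speed}
Let $|\varphi'|\le V<1$. If
\begin{equation}
\label{Tspeed}
T>\Theta(c_0)+\Theta(c_T)\,,
\end{equation}
then $(\Omega,\varphi,T)$ is observable, with a constant depending only on $T$, $V$, $R$, $c_0$, $c_T$. In particular, it is observable whenever $\varrho=T/(c_0+c_T)$ satisfies \eqref{new}.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Place the origin at the centre of the smallest ball containing $\Omega$, so that $|z|\le R$. Put
\[
y=z-\varphi\,,\qquad p(t)=M(t,\varphi(t))=y\cdot z'\,.
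\]
The function $M$ is affine in $\xi$, and it is absolutely continuous in $t$ by \eqref{identity}. Hence $p$ is absolutely continuous, and a.e.
\begin{equation}
\label{pprime}
p'=1-\varphi'\cdot z'-\frac12\int_{\partial\Omega}(x-\varphi)\cdot\nu\,|\partial_\nu u|^2d\Gamma\ \ge\ 1-\varphi'\cdot z'-\omega\,.
\end{equation}
Let $\eta=Vz'-\varphi'$. Since $|\eta|^2\le2V^2-2V\varphi'\cdot z'$, we get
\begin{equation}
\label{peta}
2Vp'\ge2V(1-V-\omega)+|\eta|^2\,.
\end{equation}

\textbf{Step 2.} We now derive a monotonicity formula. Put $s=a+t$, $A=V(1-\eps)$, $B=V-\eps\ge0$, and
\[
n=Vz-\eps\varphi=Bz+\eps y\,,\qquad G=|n|^2+AB(R^2-|z|^2)-2\eps Vs\,p\,.
\]
We have $n'=Az'+\eps\eta$ and $n\cdot z'=Bz\cdot z'+\eps p$. Therefore
\[
G'=2\eps\,n\cdot\eta-2\eps^2Vp-2\eps Vs\,p'\,.
\]
Using $|z|\le R$ and then \eqref{peta}, we find
\begin{align*}
G'-\frac\eps s\,G&\le2\eps\,n\cdot\eta-\frac\eps s|n|^2-2\eps Vs\,p'\\
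&\le-\frac\eps s|n-s\eta|^2-2\eps Vs\,(1-V-\omega)\,.
\end{align*}
It follows that
\begin{equation}
\label{monotone}
(s^{-\eps}G)'\le-2\eps Vs^{1-\eps}(1-V-\omega)\,.
\end{equation}

\textbf{Step 3.} Let $0<\theta<T$. Clearly $G(\theta)\ge-2\eps V(a+\theta)p(\theta)$. At $t=0$ we have $|p|\le|y|\le c_0$. So, with $\zeta=|z(0)|\in[0,R]$,
\[
G(0)\le(B\zeta+\eps c_0)^2+AB(R^2-\zeta^2)+2\eps Vac_0\,.
\]
The derivative of the right side in $\zeta$ is $2B\eps(c_0-(1-V)\zeta)\ge0$. Hence $G(0)\le(BR+\eps c_0)^2+2\eps Vac_0$. Integrate \eqref{monotone} over $(0,\theta)$, divide by $2\eps Va^{1-\eps}$ and use $\omega\ge0$. The result is
\begin{equation}
\label{half}
p(\theta)+\int_0^\theta\omega\ \ge\ \Big(1+\frac\theta a\Big)^{\eps-1}\Phi_{a,\eps}(\theta,c_0)\,.
\end{equation}
Reversing time changes the sign of $p$. Thus, for any other admissible parameters $\tilde a,\tilde\eps$,
\begin{equation}
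\label{half2}
-p(\theta)+\int_\theta^T\omega\ \ge\ \Big(1+\frac{T-\theta}{\tilde a}\Big)^{\tilde\eps-1}\Phi_{\tilde a,\tilde\eps}(T-\theta,c_T)\,.
\end{equation}
By \eqref{Tspeed} we can choose $\theta>\Theta(c_0)$ with $T-\theta>\Theta(c_T)$. Since $\Phi$ increases with $\theta$, both right sides are positive for suitable parameters. Adding \eqref{half} and \eqref{half2} gives a positive lower bound for $\int_0^T\omega$. As $c_*\le c_0+VT$, this proves the first claim. The second one follows from part ii) of the next lemma.
\end{proof}

\begin{lemma}
\label{l:Theta}
For every $c\ge R$ the following holds.
\begin{itemize}
\item[i)] $\Theta(c)\le c/(1-V)$. The inequality is strict if $c>2(1-V)R$, and so whenever $V>1/2$.
\item[ii)] If $\varrho$ satisfies \eqref{new}, then $\Theta(c)<\varrho c$.
\item[iii)] $\displaystyle\Theta(c)^2\le\frac{4Rc+2R^2}{1-V}\Big(\frac{c^2}{(1-V)R^2}\Big)^{R/c}$.
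\end{itemize}
\end{lemma}

\begin{proof}
Write $\delta=1-V$.

i) As $a\to\infty$ we have $\Phi_{a,\eps}(\theta,c)\to\delta\theta-c$, which gives the inequality. If $c>2\delta R$, the value $\eps=VR/(VR+c-\delta R)$ lies in $(0,V)$, and
\[
\big((V-\eps)R+\eps c\big)^2=4\eps(1-\eps)VR(c-\delta R)\,.
\]
Expanding in powers of $1/a$ we obtain
\[
\Phi_{a,\eps}(c/\delta,c)=\frac{(1-\eps)(c-2\delta R)^2}{2a\delta}+O(a^{-2})\,.
\]
This is positive for large $a$, so $\Theta(c)<c/\delta$ by continuity.

ii) If $V\le1/2$, then \eqref{new} gives $\varrho>2\ge1/\delta$, and i) applies. Let $V>1/2$. We use
\begin{equation}
\label{intlower}
a\int_0^\theta\Big(1+\frac ta\Big)^{1-\eps}dt\ \ge\ \frac{\theta^2}{2-\eps}\Big(\frac\theta a\Big)^{-\eps}.
\end{equation}
Take $\theta=\varrho c$, $a=e^{-2}c$ and $\eps=1/(2+\log\varrho)\le1/2$, so that $(\theta/a)^\eps=e$. Since $(V-\eps)R+\eps c\le Vc$, and $\delta\varrho^2/e\ge1/\eps$ by \eqref{new},
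\[
\frac{(2-\eps)a}{c^2}\,\Phi_{a,\eps}(\theta,c)\ge\frac{\delta\varrho^2}e-(2-\eps)\Big(e^{-2}+\frac1{2\eps}\Big)\ge\frac12-\frac2{e^2}>0\,.
\]

iii) Take $\eps=VR/c$ and $a=R^2/c$, so that $(V-\eps)R+\eps c\le2VR$. For $0<\theta<\Theta(c)$ we have $\Phi_{a,\eps}(\theta,c)\le0$, and \eqref{intlower} yields $\delta\theta^2\le(4Rc+2R^2)(\theta/a)^\eps$. It remains to use $\theta\le c/\delta$ and $\eps\le R/c$ in the last factor.
\end{proof}

\subsection{The role of the logarithm}
Condition \eqref{Tspeed} involves the position of $\varphi$ only at the two endpoints. The logarithm in \eqref{new} is caused by curves which travel far from $\Omega$ in between. It disappears when $c_*$ is bounded.

\begin{proposition}
\label{p:bounded}
Let $|\varphi'|\le V<1$. Then $(\Omega,\varphi,T)$ is observable if
\[
(1-V^2)\,T^2>4\pi R\,(\pi R+4c_*)\,.
\]
\end{proposition}

\begin{proof}
By \eqref{pprime}, $\omega\ge\frac12(1-V^2)+\frac12|y'|^2-p'$. Let $w=\sin^2(\pi t/T)$. Since $p=(y\cdot z)'-y'\cdot z$, two integrations by parts give
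\[
\int_0^Twp'=\int_0^T(w''y\cdot z+w'y'\cdot z)\le\int_0^T\Big(c_*R|w''|+\frac w2|y'|^2+\frac{R^2(w')^2}{2w}\Big).
\]
The integrals of $w$, $|w''|$ and $(w')^2/w$ are $T/2$, $4\pi/T$ and $2\pi^2/T$. Hence
\[
\int_0^T\omega\ge\int_0^Tw\,\omega\ge\frac{(1-V^2)T}4-\frac{\pi R(\pi R+4c_*)}T>0\,.\qedhere
\]
\end{proof}

\section{OPTIMALITY}
\label{s:opt}
Throughout this section $d\ge2$. For $0<V<1$, let $\tau_d(V)$ be the supremum of $T/(c_0+c_T)$ over all non-observable configurations in $\R^d$ with $\varphi$ Lipschitz and $|\varphi'|\le V$. Thus $\tau_d(V)$ is the smallest $\tau$ for which $T>\tau(c_0+c_T)$ always implies observability in this class.

\begin{theorem}[The best factor]
\label{t:sharp}
Let $d\ge2$. Then $\tau_d(V)=1/(1-V)$ for $V\le1/2$, and $\tau_d(V)<1/(1-V)$ for $V>1/2$. If $d\ge3$, then
\begin{equation}
\label{limit}
\lim_{V\to1}\frac{(1-V)\,\tau_d(V)^2}{|\log(1-V)|}=\frac e2\,.
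\end{equation}
If $d=2$, the lower and upper limits of this quotient lie in $[1/2,e/2]$.
\end{theorem}

\begin{theorem}[Dependence on the geometric data]
\label{t:data}
Let $d\ge2$.
\begin{itemize}
\item[i)] Given $c>r\ge0$ and $L\ge0$, there are non-observable configurations with $(c_0,c_T,r_0,r_T,L(\varphi),T)$ arbitrarily close to
\[
\big(c,\,c,\,r,\,r,\,L,\,L+2\sqrt{c^2-r^2}\,\big)\,.
\]
The curve can be taken either Lipschitz or piecewise constant.
\item[ii)] Given $0<V<1$ and $c\ge\bar R>0$, put $\ell=c/(1-V)$. There are non-observable configurations with $|\varphi'|\le V$ and $(c_0,c_T,R,T)$ arbitrarily close to
\[
\Big(c,\,c,\,\bar R,\,2\sqrt{\ell^2-(\ell-2\bar R)_+^2}\,\Big)\,.
\]
\end{itemize}
\end{theorem}

By i), the threshold \eqref{Tlength} cannot be lowered when the two endpoints have the same data. By ii) and Lemma \ref{l:Theta}, the threshold \eqref{Tspeed} with $c_0=c_T=c$ is exact for $c\le2(1-V)R$. It is also asymptotically exact as $c/R\to\infty$ with $V$ fixed, where it behaves like $4\sqrt{Rc/(1-V)}$.

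To prove these theorems we build rays whose reflections all avoid $\Sigma_\varphi$. The ray follows a prescribed curve $z$ in $\R^{d-1}$, and spends the rest of its unit speed on a fine zigzag in the last coordinate. The centre follows a curve $\psi$ and zigzags with it.

\begin{definition}[Model]
A \emph{model} on a compact interval consists of continuous curves $z,\psi$ in $\R^{d-1}$ and a function $\beta\ge0$. We write
\[
y=z-\psi\,,\quad p=y\cdot z'\,,\quad b=\sqrt{1-|z'|^2}\,,\quad V_m=\sqrt{|\psi'|^2+\beta^2}\,.
\]
The interval is divided into finitely many pieces. On each closed piece we require that $z,\psi,\beta$ be restrictions of smooth functions, that $|z'|<1$, and that
\begin{equation}
\label{model}
p'>1-\psi'\cdot z'-b\beta\,.
\end{equation}
At each junction of two pieces, $p$ must have a strictly positive jump.
\end{definition}

Condition \eqref{model} is equivalent to each of
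\begin{gather}
\label{model2}
y\cdot z''>b(b-\beta)\,,\\
\label{model3}
2p'>1-V_m^2+|y'|^2+(b-\beta)^2\,.
\end{gather}
All the requirements are invariant under time reversal.

\begin{lemma}[Realization of a model]
\label{l:real}
Consider a model, and an open ball $U\subset\R^d$ containing the curve $(z,0)$. There are non-observable configurations $(\Omega,\varphi,T)$ such that:
\begin{itemize}
\item $\Omega$ is $U$ minus finitely many disjoint closed balls contained in $U$;
\item $T$, $L(\varphi)$ and the endpoints of $\varphi$ are arbitrarily close to the duration of the model, to $\int V_m\,dt$ and to the endpoints of $(\psi,0)$.
\end{itemize}
The curve $\varphi$ can be taken either Lipschitz or piecewise constant. If $V_m\le V$ and $\beta>0$ on each closed piece, it can be taken Lipschitz with $|\varphi'|\le V$.
\end{lemma}

\begin{proof}
In the last case we first multiply $\beta$ by a constant slightly smaller than $1$. This preserves \eqref{model} and gives $\sup V_m<V$.

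\textbf{Step 1.} Take a piece $[t',t'']$ and extend its data smoothly beyond its ends. For large $n$ put $h=(t''-t')/n$ and $s_k=t'+(k-\frac12)h$, $0\le k\le n+1$. Define
\[
x_k=\Big(z(s_k),(-1)^k\frac h2\,b(s_k)\Big),\qquad\varphi_k=\Big(\psi(s_k),(-1)^k\frac h2\,\beta(s_k)\Big).
\]
By Taylor's formula, with the right sides evaluated at $s_k+h/2$,
\begin{align*}
x_{k+1}-x_k&=h\,(z',(-1)^{k+1}b)+O(h^3)\,,\\
\varphi_{k+1}-\varphi_k&=h\,(\psi',(-1)^{k+1}\beta)+O(h^3)\,.
\end{align*}
These segments have lengths $h+O(h^3)$ and $hV_m+O(h^3)$. Let $v_k^-$ and $v_k^+$ be the unit directions of the first polygon before and after $x_k$. Then
\[
v_k^+-v_k^-=\big(hz''(s_k),\,2(-1)^{k+1}b(s_k)\big)+O(h^2)\,.
\]
The scalar product of this vector with $x_k-\varphi_k$ equals $h\,[y\cdot z''-b(b-\beta)](s_k)+O(h^2)$. By \eqref{model2}, for large $n$,
\begin{equation}
\label{vertex}
(x_k-\varphi_k)\cdot(v_k^+-v_k^-)>0\,.
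\end{equation}

Cut the first and last segments of both polygons at their midpoints. The new endpoints are within $O(h^2)$ of the values of $(z,0)$ and $(\psi,0)$ at $t'$ and $t''$. Using the same $n$ on all pieces, we can therefore join consecutive polygons after translations of size $O(n^{-2})$. These do not affect \eqref{vertex}, whose left side is at least a positive multiple of $1/n$. At a junction, the left side of \eqref{vertex} tends to the jump of $p$. So \eqref{vertex} holds at all interior vertices.

\textbf{Step 2.} Move the vertices $x_k$ by an arbitrarily small amount, so that they are distinct, no three are collinear, and \eqref{vertex} still holds. Parametrize this polygon by arc length as $x(t)$, $0\le t\le T$, with $x(t_k)=x_k$. It lies in $U$ for large $n$. Let $\varphi$ be the piecewise affine curve with $\varphi(t_k)=\varphi_k$. Alternatively, let $\varphi$ take the same values at the times $t_k$ and jump halfway between them. By Step 1, for large $n$ the time, the length, the endpoints and, in the affine case, the speed are as claimed.

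At each interior vertex put $\nu_k=(v_k^--v_k^+)/|v_k^--v_k^+|$. Then $v_k^-\cdot\nu_k=-v_k^+\cdot\nu_k>0$. Remove from $U$ the closed ball with centre $x_k+\rho\nu_k$ and radius $\rho$. The two adjacent segments touch this ball only at $x_k$. For small $\rho$ the balls are disjoint, lie in $U$ and meet no other segment.

We obtain a smooth connected domain $\Omega$, with $\nu(x_k)=\nu_k$. In it, $x(t)$ is a ray with endpoints in $\Omega$ and finitely many transversal specular reflections. By \eqref{vertex}, $(x_k-\varphi(t_k))\cdot\nu_k<0$. Hence the graph of the ray does not meet the compact set $\overline{\Sigma_\varphi}$.

\textbf{Step 3.} We use Ralston's Gaussian beams \cite{Ralston1}, \cite{Ralston2}; see also \cite{MZ}. For a ray of the above type in a smooth domain, they provide solutions $u_j$ of energy $1$ with the following property: for every neighbourhood of the graph of the ray, the energy of $u_j$ outside it tends to zero, uniformly for $t\in[0,T]$.

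Choose a smooth vector field $q(x,t)$ which vanishes near the graph, with $q\cdot\nu\ge0$ on the boundary and $q\cdot\nu=1$ on $\overline{\Sigma_\varphi}$. The multiplier $q\cdot\nabla u$ gives the standard identity
\begin{multline*}
\frac12\int_0^T\!\!\int_{\partial\Omega}q\cdot\nu\,|\partial_\nu u|^2=\Big[\int_\Omega u_t\,q\cdot\nabla u\Big]_0^T\\
+\int_0^T\!\!\int_\Omega\Big(\frac{\operatorname{div}q}2\,(u_t^2-|\nabla u|^2)+(Dq\,\nabla u)\cdot\nabla u-u_t\,q_t\cdot\nabla u\Big).
\end{multline*}
For $u=u_j$ the right side tends to zero. So \eqref{obs} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:data}]
Both models lie on the first coordinate axis.

i) Fix $r<\tilde r<c$ and $0<f<\sqrt{c^2-\tilde r^2}$, take $h>0$ small, and let $\psi=0$. The first piece is
\[
z=\sqrt{\tilde r^2+(1+h)t^2}\,,\qquad\beta=0\,,\qquad-f\le t\le-h\,.
\]
For small $h$ we have $|z'|<1$ and $r<z<c$, and \eqref{model} holds because $p=(1+h)t$. Next keep $z$ constant for a time $L$, with $\beta=1+h$; then \eqref{model} reads $0>-h$. This piece is omitted if $L=0$. Finally run the first piece backwards. The jumps of $p$ are positive. Apply Lemma \ref{l:real} to the ball having the segment $(r,c)$ as a diameter. Then let $h\to0$, $f\to\sqrt{c^2-\tilde r^2}$ and $\tilde r\to r$.

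ii) Fix $0<W<V$, $(\ell-2\bar R)_+<h<\ell$ and $0<\theta<\sqrt{\ell^2-h^2}$. On $[-\theta,\theta]$ take
\[
z=\sqrt{h^2+t^2}\,,\qquad\psi=Wz\,,\qquad\beta=Vb\,.
\]
Then $V_m\le V$, and $p'=1-W>1-W|z'|^2-Vb^2$, which is \eqref{model}. Apply Lemma \ref{l:real} to the ball having the segment $(\ell-2\bar R,\ell)$ as a diameter. Let $W\to V$, $\theta\to\sqrt{\ell^2-h^2}$ and $h\to(\ell-2\bar R)_+$. The endpoints of $\psi$ tend to $V\ell=\ell-c$. The largest distance from this point to the ball is $\max\{c,|2\bar R-c|\}=c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
For fixed $V$, the ratio $\Theta(c)/c$ is a nondecreasing function of $R/c\in(0,1]$. By Theorem \ref{t:speed}, $\tau_d(V)$ is at most its value at $R=c$. So Lemma \ref{l:Theta} i) gives $\tau_d(V)\le1/(1-V)$, strictly if $V>1/2$. For $V\le1/2$, Theorem \ref{t:data} ii) with $\bar R=c$ gives equality.

If $K'>e/2$, the number $\varrho=\big(K'|\log(1-V)|/(1-V)\big)^{1/2}$ satisfies \eqref{new} for $V$ close to $1$. Hence the upper limit in \eqref{limit} is at most $e/2$.

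It remains to prove the lower bounds. Put $K=1$ if $d=2$, and $K=e$ if $d\ge3$. Fix $0<\gamma<1$ and set
\[
\mu=\sqrt{1-V^2}\,,\qquad N=\gamma\log(1/\mu)\,.
\]
All limits below are taken as $V\to1$. We build a model with $|z|\le1$ in which $\psi$ starts and ends at the origin. First $|y|$ grows to order $N$; then $z$ slowly crosses the unit ball and returns.

We always take $\beta=\sqrt{V^2-|\psi'|^2}$, so that $V_m=V$ and
\[
b^2-\beta^2=\mu^2-y'\cdot(z'+\psi')\,.
\]
On a piece where $z'$ and $y'$ tend to zero uniformly, this gives $(b-\beta)^2=o(\mu^2+|y'|^2)$. On such a piece \eqref{model3} holds, for $V$ close to $1$, provided that uniformly
\begin{equation}
\label{slow}
2p'=\big(\gamma^{-1}+o(1)\big)\,(\mu^2+|y'|^2)\,.
\end{equation}

\textbf{Step 1.} We construct smooth curves $Y(\sigma),Z(\sigma)$ in $\R^{d-1}$, for $\sigma$ in an interval $[\sigma_0,1]$ with $\sigma_0>0$. A dot denotes $d/d\sigma$, and $g=|\dot Y|^2$. For large $N$ the curves will satisfy
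\begin{gather}
\label{YZ1}
|Z|\le1\,,\qquad2Y\cdot\dot Z=-g\,,\qquad Y(1)\cdot Z(1)+|Y(1)|=K/2\,,\\
\label{YZ2}
|\dot Z|\le3N\,,\qquad1/N\le g\le e\,,\qquad g(1)\ge1\,,\qquad\sup|\dot g/g|=o(N)\,.
\end{gather}

For $d=2$ take $Y=\sigma^2/2$ and $Z=1-\sigma$, and define $\sigma_0\in(0,1)$ by $\gamma NY(\sigma_0)=Z(\sigma_0)$. Then $g=\sigma^2$ and $\sigma_0^2\sim2/(\gamma N)$, so \eqref{YZ1} and \eqref{YZ2} hold.

For $d\ge3$ we work in a plane and take $\sigma_0=1/N$. Define $Y$ through its modulus and its polar angle $\alpha$ by
\[
|Y|^2=1-(1-\sigma)e^\sigma\,,\qquad|Y|^2\dot\alpha=J>0\,,
\]
where
\[
J^2=|Y|^2e^\sigma-\frac{\sigma^2e^{2\sigma}}4=\frac{e^\sigma}4\int_0^\sigma s(2-s)e^s\,ds\ge\frac{\sigma^2e^\sigma}8\,.
\]
Then $Y\cdot\dot Y=\sigma e^\sigma/2$ and $g=\big((Y\cdot\dot Y)^2+J^2\big)/|Y|^2=e^\sigma$. Put $Z=\dot Y-Y$. We find
\begin{gather*}
|Z|^2=e^\sigma-\sigma e^\sigma+|Y|^2=1\,,\\
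Y\cdot\dot Z=\frac d{d\sigma}(Y\cdot\dot Y)-g-Y\cdot\dot Y=-\frac{e^\sigma}2\,.
\end{gather*}
Also $|Y(1)|=1$ and $Y(1)\cdot Z(1)=e/2-1$, which proves \eqref{YZ1}. The vector $\dot Z$ is orthogonal to $Z$, and the component of $Y$ orthogonal to $Z$ has length $|\det(Y,Z)|=J$. Hence $|\dot Z|=e^\sigma/(2J)\le3/\sigma$, and \eqref{YZ2} follows.

\textbf{Step 2.} The piece on which $|y|$ grows is
\[
t=Ne^{N\sigma}\,,\qquad z=Z(\sigma)\,,\qquad y=\gamma NY(\sigma)\,,\qquad\sigma_0\le\sigma\le1\,.
\]
Here $N\le t\le t_1:=N\mu^{-\gamma}$ and $d\sigma/dt=1/(Nt)$. By \eqref{YZ1} and \eqref{YZ2},
\[
|z'|\le\frac3t\,,\qquad|y'|^2=\frac{\gamma^2g}{t^2}\,,\qquad p=-\frac{\gamma g}{2t}\,,\qquad2p'=\frac{\gamma(g-\dot g/N)}{t^2}\,.
\]
Moreover $\mu^2/|y'|^2\le\gamma^{-2}N^3\mu^{2-2\gamma}\to0$. Thus $z'$ and $y'$ tend to zero uniformly, and \eqref{slow} holds.

\textbf{Step 3.} Let $z_*,y_*,\psi_*$ be the initial values of this piece. For $d=2$ we have $\psi_*=0$, by the choice of $\sigma_0$.

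For $d\ge3$ we put one more piece in front. We have $|z_*|=1$, $|y_*|^2\to\gamma^2/2$ and $y_*\cdot z_*\to\gamma/2$. So the angle between $y_*$ and $z_*$ tends to $\pi/4$, and $|\psi_*|^2\to1-\gamma+\gamma^2/2<1$. Let $v$ be the unit vector of the plane at angle $\pi/3$ from $z_*$, on the side opposite to $y_*$. Then $|z_*-v|=1$, and $y_*\cdot v$ has a negative limit.

During a time $2$, move $z$ uniformly from $z_*-v$ to $z_*$, and $\psi$ uniformly from $0$ to $\psi_*$. Here $z''=0$ and $\beta^2-b^2=(1-|\psi_*|^2)/4-\mu^2>0$, so \eqref{model2} holds. At the junction, $p$ jumps from $y_*\cdot v/2$ to a value $O(1/N)$. This jump is positive for $V$ close to $1$.

\textbf{Step 4.} After $t_1$ we keep $y=\gamma NY(1)$ constant. Put
\[
\bar z=-\frac{Y(1)}{|Y(1)|}\,,\qquad H=y\cdot(Z(1)-\bar z)=\frac{\gamma NK}2\,,\qquad S=\frac{2\sqrt{\gamma H}}\mu\,,
\]
and define
\[
z(t_1+s)=\bar z+(1-s/S)^2\,(Z(1)-\bar z)\,,\qquad0\le s\le2S\,.
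\]
Then $|z|\le1$, $|z'|\le4/S\to0$ and $2p'=4H/S^2=\mu^2/\gamma$, so \eqref{slow} holds. The jump of $p$ at $t_1$ is positive for $V$ close to $1$, because
\[
p(t_1-)\le-\frac{\gamma\mu^\gamma}{2N}\,,\qquad p(t_1+)=-\frac{2H}S=-\mu\sqrt{NK/2}\,.
\]

This piece is symmetric in time. We complete the model by running the earlier pieces backwards. Its duration exceeds $2S$, and $\beta>0$ throughout. Apply Lemma \ref{l:real} to balls centred at the origin, with radii decreasing to $1$. Then $c_0,c_T\to1$, and therefore
\[
\tau_d(V)^2\ge S^2=\frac{2\gamma^3K\log(1/\mu)}{\mu^2}\sim\frac{\gamma^3K}2\,\frac{|\log(1-V)|}{1-V}\,.
\]
Since $\gamma<1$ is arbitrary, the proof is complete.
\end{proof}

\section{APPLICATIONS}
We first return to the unit disc $\mathcal B\subset\R^2\simeq\mathbf C$, which is the first example treated in \cite{AAL1}.

\begin{corollary}[Alternating arcs]
Let $\rho\ge1$ and $\alpha_0,\dots,\alpha_N\in\R$. Let the control act successively on the arcs $\{e^{i\vartheta}\,|\,\cos(\vartheta-\alpha_j)<1/\rho\}$, with arbitrary switching times. Then the wave equation in $\mathcal B$ is exactly controllable if
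\[
T>4\sqrt\rho+\rho\sum_{j=0}^{N-1}|e^{i\alpha_{j+1}}-e^{i\alpha_j}|\,.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:length} with the centres $\rho e^{i\alpha_j}$, for which $c=\rho+1$ and $r=\rho-1$.
\end{proof}

Condition \eqref{AAL} has $2(\rho+1)$ in place of $4\sqrt\rho$.

\begin{corollary}[A rotating arc]
Let $\alpha:[0,T]\to\R$ be Lipschitz with $\sqrt2\,|\alpha'|\le V<1$. Let the control act at time $t$ on the arc $\{e^{i\vartheta}\,|\,\pi/4<\vartheta-\alpha(t)<7\pi/4\}$. Then the wave equation in $\mathcal B$ is exactly controllable if $T\ge12.7/\sqrt{1-V^2}$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{p:bounded} to $\varphi=\sqrt2\,e^{i\alpha}$. Here $R=1$, $c_*=1+\sqrt2$ and $4\pi(\pi+4c_*)<12.7^2$.
\end{proof}

For a uniform rotation with $V=0.99$, the time $T=91$ is thus sufficient, while the threshold in \eqref{AAL} exceeds $482$. The last example requires no information on the shape of the domain.

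\begin{corollary}[General domains]
Let $\Omega$ be bounded, and convex or $C^2$. If $\varphi$ is Lipschitz with $|\varphi'|\le0.99$, exact controllability from $\Sigma_\varphi$ holds for $T\ge35(c_0+c_T)$.
\end{corollary}

\begin{proof}
With $a=c$ and $\eps=1/4$ we have $\Phi_{a,\eps}(35c,c)/c\ge(36^{7/4}-1)/175-2.98>0$. Hence $\Theta(c)<35c$, and Theorem \ref{t:speed} applies.
\end{proof}

Here \eqref{AAL} gives the factor $100$ instead of $35$.

\section{CONCLUSIONS}
In a bounded convex or $C^2$ domain, the wave equation is exactly controllable from $\Sigma_\varphi$ in each of the following cases.
\begin{itemize}
\item The curve has finite length and
\[
T>\sqrt{c_0^2-r_0^2}+L(\varphi)+\sqrt{c_T^2-r_T^2}\,.
\]
For $d\ge2$ and equal data at the two endpoints, this threshold is the best possible. See Theorems \ref{t:length} and \ref{t:data}.
\item The curve has speed at most $V<1$ and $T>\Theta(c_0)+\Theta(c_T)$. This is strictly shorter than $(c_0+c_T)/(1-V)$ for every $V>1/2$. As $V\to1$ it gives the optimal order $\sqrt{|\log(1-V)|/(1-V)}$ for $d\ge2$, and the optimal constant $\sqrt{e/2}$ for $d\ge3$. See Theorems \ref{t:speed} and \ref{t:sharp}.
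\end{itemize}
We have not determined the exact value of $\tau_d(V)$ for a fixed $V\in(1/2,1)$, nor the asymptotic constant for $d=2$. Since our examples are not convex, shorter times may hold within the class of convex domains.

\end{document}
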